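# A sharp threshold between overlapping and nonoverlapping models

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the column nodes of a directed network have mixed memberships in $K$ communities. The overlapping and nonoverlapping model (ONM) forces every column node to be pure, but it allows any number of column communities without raising the rank. We determine how many it needs to imitate the mixed memberships. When the memberships have a positive analytic density and the degrees are of order $d\gg\log n_c$, the number is asymptotic to

$$K^*=\gamma_{K-1}\,\mathcal V\,\Big(d\log\frac{n_c}{d^{(K-1)/4}}\Big)^{(K-1)/2}.$$

Here $n_c$ is the number of column nodes, $\mathcal V$ is a Fisher information volume and $\gamma_{K-1}$ is a universal constant. With $(1+\epsilon)K^*$ communities, no test does better than guessing. With $(1-\epsilon)K^*$, a polynomial-time test has vanishing error. We bound $\gamma_{K-1}$ on both sides by sphere packing quantities. The bounds agree for $K=2,9,25$, and for $K=3$ by a recent preprint. The same threshold separates the mixed membership stochastic blockmodel from the stochastic blockmodel in undirected networks.

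## 1 Introduction

Blockmodels come in two kinds. In the stochastic blockmodel (SBM) of Holland et al. (1983) and the stochastic co-blockmodel (ScBM) of Rohe et al. (2016), each node has one community. In the mixed membership stochastic blockmodel (MMSB) of Airoldi et al. (2008) and its directed version DiMMSB (Qing and Wang, 2021), each node has a vector of weights. The ONM of Qing (2021) lies between them, with mixed row nodes and pure column nodes. That paper takes as known both the side that overlaps and the numbers $K_r\le K_c$ of communities, and it leaves the estimation of these numbers open. The two questions are linked. Since the population matrix of ONM has rank $K_r$ however large $K_c$ is, mixed column nodes can be replaced by many pure ones with no change in rank. We ask when the data can reveal such a replacement.

Earlier work does not answer this question. Lei (2016) and Jin et al. (2025) test the fit of blockmodels with a given number of communities, and Wu et al. (2026) and Yang et al. (2026) select that number. Peixoto (2015) found empirically that nonoverlapping descriptions are usually preferred when the number is free. Rounding memberships to $m$ values, as in graphon approximation (Gao et al., 2015), gives a Kullback–Leibler bound of order $n_cd\,m^{-2/(K-1)}$. This bound vanishes only for $m\gg(n_cd)^{(K-1)/2}$. The closest result we know concerns univariate Gaussian location mixtures, where Ma et al. (2024) find the worst-case number of components needed for a given accuracy, up to constant factors. To our knowledge, even the order of the threshold was unknown for networks.

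We make three contributions. First, we prove a sharp threshold between DiMMSB and ONM for every fixed $K$, and relate its constant to sphere packing. Second, we give a polynomial-time lower confidence bound for $K_c$. It needs no condition on rank, separation or balance, and no valid bound is asymptotically larger on overlapping networks. Third, we prove the corresponding thresholds between MMSB and SBM, and between DiMMSB and ScBM.

Several ideas are borrowed. The bounds on the constant adapt the argument of Cohen et al. (2026) for stealthy point processes to weighted points; see also Yudin (1997) and Cohn and Elkies (2003). Near the boundary of the simplex we use local moment matching (Zhang, 2009; Ma et al., 2024). We also use the second moment method of Ingster and Suslina (2003), and a deconvolved quadratic statistic in the spirit of Butucea (2007). One-sided inference on the number of mixture components goes back to Donoho (1988).

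***Notations.*** For a matrix $M$, we write $M'$, $\|M\|$, $\|M\|_F$ and $\sigma_k(M)$ for its transpose, spectral norm, Frobenius norm and $k$-th singular value. The identity is $I$, and $\preceq$ is the positive semidefinite order. The symbol $|E|$ denotes volume, or cardinality if $E$ is finite. The Fourier transform is $\hat f(\omega)=\int f(z)e^{-\mathrm i\omega'z}dz$, and TV is total variation distance. Positive constants $c,C$ do not depend on the network size. "With high probability" means with probability tending to one.

## 2 The overlapping model and its nonoverlapping imitations

Let $A\in\{0,1\}^{n_r\times n_c}$ be the bi-adjacency matrix. Write $\mathbb P_\Omega$ for its law when the entries are independent and $\mathbb E A=\Omega$. Put $D=K-1$, and describe membership vectors by

$$\mathcal S=\Big\{y\in\mathbb R^D:y\ge0,\ \sum_l y(l)\le1\Big\},\qquad \pi(y)=\Big(y(1),\dots,y(D),1-\sum_l y(l)\Big)'.$$

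**Definition 1.** Let $\Pi_r\in\mathbb R^{n_r\times K}$ have nonnegative rows that sum to one, let $\tilde P\in[0,1]^{K\times K}$, and let $\mu$ be a probability measure on $\mathcal S$. Set $X=\Pi_r\tilde P$ and $q_i(y)=X(i,:)\pi(y)$. In the *overlapping model*, the positions $y_1,\dots,y_{n_c}$ are independent draws from $\mu$, and $A\sim\mathbb P_\Omega$ with $\Omega(i,j)=\rho\,q_i(y_j)$. We denote the resulting law of $A$ by $\mathbb P_*$.

This is DiMMSB with random column memberships. Under ONM, we have instead $\Omega=\Pi_rP\Pi_c'$, where $P$ is $K_r\times K_c$ and each row of $\Pi_c$ is a standard basis vector. Given a sparsity bound $\bar\rho\ge\rho$, let

$$\mathcal N(m)=\{\Omega\in[0,\bar\rho]^{n_r\times n_c}:\Omega\text{ has at most }m\text{ distinct columns}\}.$$

This class contains every ONM with $K_c\le m$ and sparsity parameter at most $\bar\rho$, whatever its $K_r$, $\Pi_r$ and $P$. The risk of testing for overlap is

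$$\mathcal R(m)=\inf_T\Big\{\mathbb P_*(T=0)+\sup_{\Omega\in\mathcal N(m)}\mathbb P_\Omega(T=1)\Big\},$$

where $T$ ranges over possibly randomized tests.

The constant in our threshold is the smallest density of a positive quadrature rule for band-limited functions.

**Definition 2.** A Schwartz function on $\mathbb R^D$ is *admissible* if its Fourier transform has compact support in the open unit ball. A nonnegative measure $\eta$ is *exact* if $\int f\,d\eta=\int f\,dz$ for all admissible $f$. For a stationary random measure $\eta$, let $\iota(\eta)$ be the expected number of its support points in $[0,1)^D$. Define

$$\gamma_D=\inf\{\iota(\eta):\eta\text{ is stationary and almost surely exact}\}.$$

Let $B$ be the ball of radius $1/2$ in $\mathbb R^D$, and let $\Delta^{\rm lat}_D$ be the largest density of a lattice sphere packing. The Cohn–Elkies bound is $\Delta_D^{\rm LP}=\inf|B|f(0)/\hat f(0)$. The infimum is over real even Schwartz functions with $\hat f\ge0$, $\hat f(0)>0$, and $f\le0$ outside the open unit ball.

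**Proposition 3.** *For every $D\ge1$,*

$$0<\frac{|B|}{(2\pi)^D\Delta_D^{\rm LP}}\le\gamma_D\le\frac{|B|}{(2\pi)^D\Delta_D^{\rm lat}}.$$

*In particular, $\gamma_1=1/(2\pi)$, $\gamma_8=2^{-4}(2\pi)^{-8}$ and $\gamma_{24}=(4\pi)^{-24}$.*

The preprint OpenAI (2026) proves $\Delta_2^{\rm LP}=\Delta_2^{\rm lat}$, which gives $\gamma_2=\sqrt3/(8\pi^2)$. Nothing else in this paper depends on that result.

Let $b_i\in\mathbb R^D$ be the gradient of the affine function $q_i$, and set

$$\mathcal I(y)=\frac1{n_r}\sum_{i=1}^{n_r}\frac{b_ib_i'}{q_i(y)},\qquad \mathcal V=\int_{\mathcal S}\sqrt{\det\mathcal I(y)}\,dy,\qquad d=\rho n_r,\qquad L=\log\frac{n_c}{d^{D/4}}.$$

The threshold is

$$K^*=\gamma_D\,\mathcal V\,(dL)^{D/2}.\tag{1}$$

### 2.1 An algorithm for certifying column communities

The algorithm rests on the fact that a measure with few atoms cannot look flat at low frequencies. Fix a real even function $\psi$ such that $\hat\psi$ is smooth, $0<\hat\psi\le1$ on the open unit ball, $\hat\psi=0$ elsewhere, and $\hat\psi(0)=1$. Define the *energy* of a finite measure $\nu$ by $\mathcal E(\nu)=\|\psi*\nu\|_2^2$.

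**Lemma 4.** *For each $\epsilon\in(0,1)$ there is $\delta\in(0,1)$ with the following property. Let $\mathcal C\subset\mathbb R^D$ be a bounded convex set containing a ball of radius $1/\delta$. If a nonnegative measure $\nu$ is supported on at most $(1-\epsilon)\gamma_D|\mathcal C|$ points of $\mathcal C$, then*

$$\mathcal E(\nu)\ge(1+\delta)\,\nu(\mathcal C)^2/|\mathcal C|.$$

Consider first the ideal case, in which $\Omega$ is known. Choose vectors $t_i\in\mathbb R^D$ and a set $J$ of columns, and put

$$z_j=\sum_it_i\Omega(i,j),\qquad \nu=\sum_{j\in J}\delta_{z_j}.\tag{2}$$

Equal columns give equal points. So if the points lie in $\mathcal C$ and violate the inequality of Lemma 4, then $J$ meets more than $(1-\epsilon)\gamma_D|\mathcal C|$ communities.

In the real case, we estimate $e^{\mathrm i\omega'z_j}$ by $Z_j(\omega)=\prod_i(1+\mathrm i\,\omega't_iA(i,j))$, and the energy by

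$$\hat{\mathcal E}=|J|\,\|\psi\|_2^2+\sum_{j,l\in J,\ j\ne l}\frac1{(2\pi)^D}\int\hat\psi(\omega)^2Z_j(\omega)\overline{Z_l(\omega)}\,d\omega.\tag{3}$$

Larger vectors $t_i$ certify more communities but increase the variance. Algorithm 1 chooses them separately on small cubes of the simplex.

**Algorithm 1: Community Certification Algorithm (CCA)**

*Require:* $A$, $K$ and $\rho$; constants $\epsilon\in(0,1/4)$ and $\underline p,c_0,\beta>0$; a finite family $\mathcal Q$ of disjoint closed cubes in the interior of $\mathcal S$, with centers $c_Q$. Take $\delta$ from Lemma 4.

*Ensure:* A lower bound $\hat K$ for the number of column communities.

1. Let $\hat U$ hold the top $K$ left singular vectors of the first $\lfloor n_c/2\rfloor$ columns of $A$. For each $W$ in a fixed finite $\beta$-net of $\{W\in\mathbb R^{K\times K}:\|W\|_F\le\sqrt K\}$, form a *candidate* $\hat X$ by clipping the entries of $\sqrt{n_r}\hat UW$ to $[\underline p,1]$. Define $\hat q_i,\hat b_i,\hat{\mathcal I}$ from $\hat X$. Keep the candidate if $\hat{\mathcal I}_Q:=\hat{\mathcal I}(c_Q)\succeq c_0I$ for all $Q\in\mathcal Q$.

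2. Put each row in a set $R_0$ independently with probability $\alpha=\sqrt{(\log n_c)/d}$. Set $\tilde A_j(i)=\alpha^{-1}A(i,j)\mathbf 1\{i\in R_0\}$.

3. For each kept candidate and each $Q$, set $w_{Q,i}=\hat{\mathcal I}_Q^{-1}\hat b_i/\hat q_i(c_Q)$. For $x\in\mathbb R^{n_r}$, define
$$Y_Q(x)=c_Q+\frac1d\sum_iw_{Q,i}\big(x(i)-\rho\hat q_i(c_Q)\big),\qquad \Sigma_Q(x)=\frac1d\sum_iw_{Q,i}w_{Q,i}'\,x(i).$$
Let $J_Q$ consist of the columns $j>\lfloor n_c/2\rfloor$ such that
$$\|\tilde A_j\|_1\le2d,\qquad \Sigma_Q(\tilde A_j)\preceq(1+\epsilon)\hat{\mathcal I}_Q^{-1},\qquad Y_{\tilde Q}(\tilde A_j)\in Q\ \text{ for all }\tilde Q\in\mathcal Q.$$

4. Set $H_Q=((1-2\epsilon)dL\,\hat{\mathcal I}_Q)^{1/2}$ and $V_Q=|Q|\det H_Q$. Compute (3) with $J=J_Q$ and $t_i=d^{-1}H_Qw_{Q,i}\mathbf 1\{i\notin R_0\}$. Accept $Q$ if
$$|J_Q|\ge n_c/L\qquad\text{and}\qquad\hat{\mathcal E}\le(1+\delta/2)|J_Q|^2/V_Q.$$

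5. Output the largest value of $(1-\epsilon)\gamma_D\sum_{Q\text{ accepted}}V_Q$ over the kept candidates, or $0$ if there are none.

Each $Z_j$ is a polynomial of degree at most $n_r$ in $D$ variables. Hence (3) is a combination of polynomially many moments of $\hat\psi^2$, and CCA runs in polynomial time for fixed $K$ and fixed tuning constants.

### 2.2 Main results for ONM

We let $n_c\to\infty$ with $K\ge2$, $\tilde P$ and $\mu$ fixed.

**Assumption 5.**

- (A1) $\tilde P$ is invertible with entries in $[\underline p,1]$ for some $\underline p>0$, and $\sigma_K^2(\Pi_r)\ge cn_r$.
- (A2) On the interior of $\mathcal S$, the measure $\mu$ has a positive real-analytic density $g$.
- (A3) $\rho\min(n_r,n_c)/\log(n_r+n_c)\to\infty$, $\ \bar\rho\log n_c\to0$, and $(d\log n_c)^{D/2}=o(n_c)$.

Condition (A2) covers all Dirichlet laws and their finite mixtures. It allows mass on the boundary of $\mathcal S$, so a positive fraction of the nodes may be pure. The last part of (A3) says that $K^*=o(n_c)$. This is the range of interest, since $n_c$ communities always suffice.

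By (A1), $\mathcal I$ is uniformly Lipschitz and $2c_0I\preceq\mathcal I(y)\preceq CI$ for some $c_0>0$. By (A3), for large $n_c$,

$$\tfrac12\log n_c\le L\le\log n_c,\qquad d/L\to\infty,\qquad e^{2L}=n_c^2d^{-D/2}\ge n_c.\tag{4}$$

**Lemma 6.** (Energy estimation error) *Suppose that (A3) holds and $\Omega\in[0,\bar\rho]^{n_r\times n_c}$, and fix $\epsilon\in(0,1)$. Let $J$ and the $t_i$ be nonrandom, with $\|t_i\|\le1$ and*

$$S_j:=\sum_it_it_i'\,\Omega(i,j)\preceq(1-\epsilon)L\,I\qquad\text{for }j\in J.$$

*Then for large $n_c$, uniformly in $\Omega$, $J$ and the $t_i$,*

$$\mathbb E_\Omega|\hat{\mathcal E}-\mathcal E(\nu)|\le o(1)\,\mathcal E(\nu)+e^{(2-\epsilon)L}.$$

The following theorem is our main result.

**Theorem 7.** *Suppose that Assumption 5 holds, and fix $\epsilon_0\in(0,1)$.*

*(a) There is a random matrix $\Omega$ such that*

$$\mathrm{TV}(\mathbb E\,\mathbb P_\Omega,\ \mathbb P_*)\to0,$$

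*and every realization of $\Omega$ comes from an ONM with row memberships $\Pi_r$, sparsity parameter at most $\rho$, $\operatorname{rank}(P)=K$ and $K_c\le(1+\epsilon_0)K^*$.*

*(b) The tuning constants of CCA can be chosen, depending only on $\epsilon_0,K,\underline p,c_0$ and $g$, so that*

$$\sup_{m\ge1}\ \sup_{\Omega\in\mathcal N(m)}\mathbb P_\Omega(\hat K>m)\to0\tag{5}$$

*and $\mathbb P_*(\hat K>(1-\epsilon_0)K^*)\to1$.*

Applying (a) to an arbitrary test, and (b) to the test $\mathbf 1\{\hat K>m\}$, gives the threshold.

**Corollary 8.** *Under Assumption 5, for every fixed $\epsilon_0\in(0,1)$,*

$$\mathcal R(m)\to\begin{cases}0&\text{if }m\le(1-\epsilon_0)K^*,\\ 1&\text{if }m\ge(1+\epsilon_0)K^*.\end{cases}$$

*Moreover, every statistic that satisfies (5) is at most $(1+\epsilon_0)K^*$ with high probability under $\mathbb P_*$.*

The threshold does not depend on the density $g$. For $K=9$ and $K=25$, the proof gives an optimal imitation whose community profiles locally form an $E_8$ lattice and a Leech lattice, respectively, in the Fisher metric.

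**Remark 9.** If $d=n_c^{o(1)}$, part (a) holds with one nonrandom matrix $P$ and independent column labels. Analyticity is used only for the sharp constant in (a). Part (b) needs only that $g$ be continuous and positive, and $CK^*$ communities suffice to imitate any $\mu$. These claims are verified in Appendices B.2 and B.3.

## 3 Imitation by models with no overlapping nodes

We now remove the overlap from all nodes. Under MMSB, the positions $y_1,\dots,y_n$ are independent draws from $\mu$, and $\tilde P$ is symmetric. Given the positions, each pair $i<j$ is joined independently with probability $\rho\,\pi(y_i)'\tilde P\pi(y_j)$. Define $K^*$ by (1) with $n_r=n_c=n$ and $\Pi_r(i,:)=\pi(y_i)'$, and with $\mathcal I$ replaced by its expectation. Define $\mathcal R(m)$ as before, with the supremum taken over all SBMs that have at most $m$ communities and edge probabilities at most $\bar\rho$.

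**Theorem 10.** *Suppose that $\tilde P$ is invertible with positive entries, and that (A2) and (A3) hold. Fix $\epsilon_0\in(0,1)$. If $m\ge(1+\epsilon_0)K^*$, then $\mathcal R(m)\to1$. If $m\le(1-\epsilon_0)K^*$, then $\mathcal R(m)\to0$, and a polynomial-time test achieves this.*

For directed networks, the two sides have separate thresholds. In Definition 1, let the row memberships also be independent draws from a law that satisfies (A2). Let $K_c^*$ and $K_r^*$ be the thresholds (1) for $A$ and $A'$, again computed with expected information matrices.

**Corollary 11.** *Suppose that $\tilde P$ is invertible with positive entries, that (A2) holds, and that (A3) holds for both $A$ and $A'$. Fix $\epsilon_0\in(0,1)$. Test DiMMSB against all ScBMs with at most $m_r$ row communities, at most $m_c$ column communities and edge probabilities at most $\bar\rho$.*

- *If $m_r\ge(1+\epsilon_0)K_r^*$ and $m_c\ge(1+\epsilon_0)K_c^*$, the risk tends to $1$.*
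- *If $m_r\le(1-\epsilon_0)K_r^*$ or $m_c\le(1-\epsilon_0)K_c^*$, the risk tends to $0$.*

## 4 An example

Let $K=2$, with half of the row nodes pure in each community. Let $\tilde P$ have diagonal entries $1$ and off-diagonal entries $b\in(0,1)$. The expected column degree is $\bar d=d(1+b)/2$. With $q=b+(1-b)y$, we have $\mathcal I(y)=(1-b)^2(1+b)/(2q(1+b-q))$, and integration gives

$$K^*=\frac1\pi\arcsin\Big(\frac{1-b}{1+b}\Big)\sqrt{\bar d\,\log\frac{n_c}{d^{1/4}}}.$$

For $b=1/3$, $\bar d=100$ and $n_c=10^6$, this equals about $5.9$. The formula is asymptotic, so this value is not a finite-sample guarantee. It does suggest that a good fit by a modest number of pure communities is weak evidence against overlap.

## 5 Discussions

We have found, up to a factor $1+o(1)$, the number of pure communities at which overlapping and nonoverlapping models become indistinguishable. The answer also limits the estimation of $K_c$ in ONM. An overlapping network has order $n_c$ distinct column profiles, yet no valid procedure can certify more than about $K^*$ of them.

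Some questions remain. The threshold is sharp for every $K$, but we can evaluate its constant only when the bounds in Proposition 3 agree. Our assumptions exclude degrees of order $\log n_c$ or less, and edge probabilities of order $1/\log n_c$ or more. The number $\delta$ in Lemma 4 comes from a compactness argument, so CCA establishes what is achievable but is not tuned for practice. Finally, under degree correction each community becomes a ray instead of a point, and we have not determined the threshold in that case.

## Appendix A. Proofs for exact measures

Take a real even function whose Fourier transform is smooth, nonnegative and supported close to $0$. A multiple $f_0$ of its square is admissible, nonnegative, and at least $1$ on $[-1,1]^D$. Testing against translates of $f_0$ shows that every exact measure satisfies

$$\sup_z\eta(z+[0,1]^D)\le C.\tag{6}$$

Ghosh and Lebowitz (2018) prove a bound of this kind for stealthy processes. If $\eta$ is also stationary, then $\mathbb E\eta$ is a multiple of Lebesgue measure, and exactness makes the multiple equal to one.

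### A.1 Proof of Proposition 3

Let $\Lambda^*$ be a lattice with minimum distance $1$ and packing density $\Delta$, so that its covolume is $|B|/\Delta$. Let $\Lambda=\{z:z'\omega\in2\pi\mathbb Z\text{ for all }\omega\in\Lambda^*\}$. Give each point of a uniformly shifted copy of $\Lambda$ the weight $\operatorname{covol}(\Lambda)$. The resulting measure is stationary, and it is exact by Poisson summation. It has $\iota=|B|/((2\pi)^D\Delta)$, which proves the upper bound.

For the lower bound, let $\eta$ be stationary and exact with $\iota(\eta)<\infty$. By (6) and the Bochner–Schwartz theorem, there is a nonnegative tempered measure $\varsigma$ such that, for Schwartz functions $u$,

$$\mathbb E\int_{[0,1)^D}\!\int u(\tilde z-z)\,\eta(d\tilde z)\,\eta(dz)=\int u\,dz+\int\hat u\,d\varsigma,\qquad \operatorname{Var}\int u\,d\eta=\int|\hat u|^2d\varsigma.$$

By the second identity and exactness, $\varsigma$ vanishes on the open unit ball.

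Let $f$ be as in the definition of $\Delta_D^{\rm LP}$, and take $u=\hat f\ge0$, so that $\hat u=(2\pi)^Df$. The right side of the first identity is then at most $(2\pi)^Df(0)$. Keeping only the diagonal terms and applying Cauchy–Schwarz, we see that the left side is at least

$$\hat f(0)\,\mathbb E\sum_{z\in[0,1)^D}\eta(\{z\})^2\ge\frac{\hat f(0)}{\iota(\eta)}.$$

This proves the lower bound.

Taking $f=\chi*\chi$, with $\chi$ a smooth even approximation of $\mathbf 1_B$ supported in $B$, shows that $\Delta_D^{\rm LP}\le1$. This gives positivity and the case $D=1$. Viazovska (2017) and Cohn et al. (2017) prove that $\Delta_D^{\rm LP}$ equals the density of the $E_8$ lattice for $D=8$ and of the Leech lattice for $D=24$. At minimum distance $1$, these lattices have covolumes $2^{-4}$ and $2^{-24}$. ∎

### A.2 Proof of Lemma 4

Suppose that the lemma fails. Then there are convex sets $\mathcal C_k$ with inradii $r_k\to\infty$, and measures $\nu_k$ on at most $(1-\epsilon)\gamma_D|\mathcal C_k|$ points of $\mathcal C_k$, such that

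$$\nu_k(\mathcal C_k)=|\mathcal C_k|,\qquad\mathcal E(\nu_k)\le(1+o(1))|\mathcal C_k|.$$

Let $\mathcal C_k^+$ be the $\sqrt{r_k}$-neighborhood of $\mathcal C_k$. By convexity, it lies in the dilation of $\mathcal C_k$ by $1+r_k^{-1/2}$ about an incenter. Hence $|\mathcal C_k^+|=(1+o(1))|\mathcal C_k|$. Since $\int\psi=1$, we also have $\int_{\mathcal C_k^+}\psi*\nu_k=(1+o(1))|\mathcal C_k|$. Expanding the square gives

$$\int_{\mathcal C_k^+}(\psi*\nu_k-1)^2=o(|\mathcal C_k|).\tag{7}$$

Let $U_k$ be uniform on $\mathcal C_k$, and put $\eta_k=\nu_k(\cdot+U_k)$. For every bounded open set $O$,

$$\mathbb E\,\eta_k(O)\le|O|,\qquad \mathbb E\,\#(O\cap\operatorname{supp}\eta_k)\le(1-\epsilon)\gamma_D|O|.$$

The first bound gives tightness in the vague topology, so a subsequence converges in law to a random measure $\eta$. For each fixed $z$, the laws of $U_k$ and $U_k+z$ are at total variation distance $o(1)$. Thus $\eta$ is stationary. Both the mass and the number of support points in $O$ are lower semicontinuous functions of the measure. Therefore $\eta$ inherits both bounds, and $\iota(\eta)\le(1-\epsilon)\gamma_D$.

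By (7), $(\psi*\eta_k)(0)\to1$ in probability. The first bound makes the tails of $\psi$ uniformly negligible, so $(\psi*\eta)(0)=1$ almost surely. It also shows that $\int(1+\|z\|)^{-D-1}d\eta<\infty$ almost surely. Hence $\psi*\eta$ is continuous, and stationarity gives $\psi*\eta\equiv1$.

Every admissible $f$ can be written as $\psi*f_1$ with $f_1$ Schwartz, and then

$$\int f\,d\eta=\int f_1\,(\psi*\eta)\,dz=\int f_1\,dz=\int f\,dz.$$

So $\eta$ is exact, which contradicts the definition of $\gamma_D\in(0,\infty)$. ∎

## Appendix B. Proofs under ONM

In B.2 and B.3 we prove the bounds with factors $1\pm O(\epsilon)$, and then take $\epsilon$ small in terms of $\epsilon_0$.

### B.1 Proof of Lemma 6

Write $\mathcal E=\mathcal E(\nu)$ and $k_{jl}=(1+\|z_j-z_l\|)^{-D-1}$. Let $E$ range over the unit cubes of the integer grid. Young's inequality and the bound $|\hat f_0|\le C\hat\psi$ give

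$$\sum_{j,l\in J}k_{jl}\le C\sum_E\nu(E)^2\le C\|f_0*\nu\|_2^2\le C\mathcal E.\tag{8}$$

We work in the real Hilbert space of functions with $Z(-\omega)=\overline{Z(\omega)}$, with the inner product of $L^2((2\pi)^{-D}\hat\psi^2d\omega)$. If $e_j(\omega)=e^{\mathrm i\omega'z_j}$, then $\mathcal E=\|\sum_je_j\|^2$ and $\|e_j\|=\|\psi\|_2$.

Let $M_j=\mathbb EZ_j$. By independence and the expansion $\log(1+x)=x+O(|x|^2)$,

$$M_j(\omega)=\exp\{\mathrm i\omega'z_j+r_j(\omega)\},$$

$$\begin{aligned}G_j(\omega,\tilde\omega):=\mathbb E\,Z_j(\omega)\overline{Z_j(\tilde\omega)}&=\prod_i\Big(1+\Omega(i,j)\big\{\mathrm i(\omega-\tilde\omega)'t_i+(\omega't_i)(\tilde\omega't_i)\big\}\Big)\\&=\exp\{\mathrm i(\omega-\tilde\omega)'z_j+\omega'S_j\tilde\omega+\tilde r_j(\omega,\tilde\omega)\}.\end{aligned}$$

The remainders extend holomorphically to complex arguments of norm at most $2$. There they are bounded by $C\sum_i\|t_i\|^2\Omega(i,j)^2\le C\bar\rho L=o(1)$. By Cauchy's estimates, their derivatives of order at most $D+1$ obey the same bound on the real unit ball.

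Let $\Gamma_j=\mathbb E\,Z_j\otimes Z_j$, so that

$$\operatorname{tr}(\Gamma_j\Gamma_l)=(2\pi)^{-2D}\iint\hat\psi(\omega)^2\hat\psi(\tilde\omega)^2\,G_j\overline{G_l}\,d\omega\,d\tilde\omega.$$

We bound the integrals directly when $\|z_j-z_l\|\le1$, and otherwise integrate by parts $D+1$ times in $\omega$. With $\Xi=L^{D+1}e^{2(1-\epsilon)L}$, this gives

$$|\langle M_j,M_l\rangle-\langle e_j,e_l\rangle|\le C\bar\rho L\,k_{jl},\qquad 0\le\operatorname{tr}(\Gamma_j\Gamma_l)\le C\,\Xi\,k_{jl}.$$

Put $M=\sum_jM_j$ and $\Gamma=\sum_j\Gamma_j$. By (8),

$$|\mathbb E\hat{\mathcal E}-\mathcal E|\le C\bar\rho L\,\mathcal E,\qquad\|M\|^2\le C\mathcal E,\qquad\operatorname{tr}\Gamma^2\le C\,\Xi\,\mathcal E.$$

With $W_j=Z_j-M_j$, we have the orthogonal decomposition

$$\hat{\mathcal E}-\mathbb E\hat{\mathcal E}=2\sum_j\langle W_j,M-M_j\rangle+\sum_{j\ne l}\langle W_j,W_l\rangle.$$

Both $\mathbb E\,W_j\otimes W_j$ and $M_j\otimes M_j$ are dominated by $\Gamma_j$. Therefore

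$$\operatorname{Var}\hat{\mathcal E}\le8\langle M,\Gamma M\rangle+10\operatorname{tr}\Gamma^2\le C\big(\Xi^{1/2}\mathcal E^{3/2}+\Xi\,\mathcal E\big).$$

By the weighted arithmetic–geometric mean inequality, the standard deviation is at most $C(\mathcal E/L+L^3\Xi)$. Since $L^3\Xi=o(e^{(2-\epsilon)L})$, the lemma follows. ∎

### B.2 Proof of Theorem 7(a)

A *channel* is a finite family $\xi$ of independent, finitely valued variables whose probabilities are positive affine functions of $y$ on the region considered. Let $\ell(y,\xi)$ be its likelihood and $\mathcal J(y)$ its Fisher information. For every direction $v$ and every $k\ge0$,

$$\mathbb E_y(\partial_v^k\ell/\ell)^2\le k!\,(v'\mathcal J(y)v)^k.\tag{9}$$

Indeed, $\partial_v^k\ell/\ell$ is $k!$ times the $k$-th elementary symmetric polynomial in the independent centered scores. Its monomials are orthogonal, and their second moments sum to at most $(v'\mathcal Jv)^k/k!$. A column of $A$ is a channel with $\mathcal J\preceq d\,\mathcal I/(1-\rho)$.

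**Step 1: splitting $\mu$ into pieces.** Let $\mathcal S_\tau$ be the set of points of $\mathcal S$ at distance at least $\tau$ from its boundary. The constant $\tau>0$ is chosen in Step 2. Put

$$\lambda=1+\epsilon,\quad k=\lceil\lambda^2L\rceil,\quad\kappa=\min\{L,(d/L)^{1/8}\},\quad s=\frac\kappa{\sqrt{dL}},\quad h=\kappa^2\sqrt{L/d}.$$

Then $\kappa\to\infty$, $h\to0$ and $ks=o(h)$.

Let $\varphi$ be a probability density that is the square of a smooth function supported in the unit ball, and let $\varphi_s=s^{-D}\varphi(\cdot/s)$. Take a grid of side $h$. For each grid cube $Q_a$ that meets $\mathcal S_\tau$, let $c_a$ be its center, and put $\phi_a=\mathbf 1_{Q_a}*\varphi_s^{*k}$. For large $n_c$, these functions are supported in $\mathcal S_{\tau/2}$. Their sum is at most $1$, and it equals $1$ on $\mathcal S_{2\tau}$.

Call the measures $\phi_ag\,dy$ the *interior pieces*. The rest of $\mu$ is a nonnegative measure on $\mathcal S\setminus\mathcal S_{2\tau}$. Cut it into *boundary pieces* along a grid of side $\sqrt{L/d}$. We can sample $y_j$ by first drawing a piece and then drawing from its normalized law. We will replace each normalized law by a discrete one, keeping the probabilities of the pieces unchanged.

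**Step 2: boundary pieces.** Let $k_1=\lceil C_1L\rceil$. By Carathéodory's theorem, each boundary law has the same moments of total degree less than $k_1$ as some law with at most $k_1^D$ atoms. These atoms lie in the intersection of $\mathcal S$ with the same closed cube.

Expand $\ell(y,\cdot)$ to degree $k_1-1$ about a point of this convex set. By (9), the remainder has $\ell_1$ norm at most

$$\frac{(CL)^{k_1/2}}{\sqrt{k_1!}}\le\Big(\frac{CeL}{k_1}\Big)^{k_1/2}\le n_c^{-2}$$

for a large constant $C_1$ that does not depend on $\tau$. Replacing the boundary laws one column at a time therefore changes the law of $A$ by $O(1/n_c)$ in total variation.

The number of atoms used is at most $C\tau(d/L)^{D/2}k_1^D\le C\tau(dL)^{D/2}$, with $C$ independent of $\tau$. Fix $\tau$ so that this is at most $\epsilon K^*$.

**Step 3: one interior piece.** Use the coordinates

$$z=T_a(y-c_a),\qquad T_a=\lambda^3\big(kd\,\mathcal I(c_a)\big)^{1/2},$$

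and let $p_a$ be the density of $z$ under piece $a$. Its support has radius at most $Ch\sqrt{dL}\le CL^3$. Consider any channel that satisfies

$$\mathcal J(y)\preceq\lambda^2d\,\mathcal I(c_a)\qquad\text{on }\operatorname{supp}\phi_a.\tag{10}$$

A column of $A$ satisfies (10) for large $n_c$. Let $f(z,\xi)=p_a(z)\ell(z,\xi)$ be the joint density, and let $F_\xi$ be the posterior density of $z$. In this step, $\|\cdot\|_*$ is the $L^2$ norm under the marginal law of $\xi$. We claim that, uniformly over exact measures $\eta$,

$$\Big\|\int F_\xi\,d\eta-1\Big\|_*\le\zeta:=Ce^{-(1+\epsilon)L/2}.\tag{11}$$

We first bound the derivatives of $p_a$. The function $\phi_a/h^D$ is the density of $Y=U+V_1+\dots+V_k$, where $U$ is uniform on $Q_a$, the $V_l$ have density $\varphi_s$, and all are independent. For $j\le k$,

$$\frac{\partial_v^j\phi_a}{\phi_a}(Y)=\mathbb E\Big[\prod_{l\le j}\frac{\partial_v\varphi_s}{\varphi_s}(V_l)\ \Big|\ Y\Big].$$

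Since $\varphi$ has finite Fisher information, this variable has $L^2$ norm at most $(C\|v\|/s)^j$. On $\mathcal S_{\tau/2}$, condition (A2) gives $c\le g\le C$ and $|\partial_v^jg|\le Cj!\,(C\|v\|)^j$. Also $\|T_a^{-1}\|\le C/\sqrt{dL}$. By the Leibniz rule, for unit vectors $v$ in the $z$ coordinates and $j\le k$,

$$\|\partial_v^jp_a/p_a\|_{L^2(p_a)}\le C\theta^j,\qquad\theta=C/\kappa+C\sqrt{L/d}\to0.$$

By (10), the Fisher information in the $z$ coordinates is at most $(\lambda^4k)^{-1}I$. We now use (9), the Leibniz rule and the inequality $j!/k^j\le e^{k-j}k!/k^k$. For large $n_c$, they give

$$\begin{aligned}\|\partial_v^kf/f\|_{L^2(f)}&\le C\sum_{j=0}^k\binom kj\theta^{k-j}\lambda^{-2j}\sqrt{j!/k^j}\\&\le C\sqrt{k!/k^k}\,(\lambda^{-2}+\sqrt e\,\theta)^k\le Ck\,e^{-k/2}\lambda^{-k}.\end{aligned}$$

The derivatives of $f$ vanish almost everywhere on $\{f=0\}$. Integrating by parts $k$ times in the direction $v=\omega/\|\omega\|$ therefore gives

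$$\hat F_\xi(\omega)=(\mathrm i\|\omega\|)^{-k}\,\mathbb E\big[e^{-\mathrm i\omega'z}\,\partial_v^kf/f\ \big|\ \xi\big].$$

Hence $\|\hat F_\xi(\omega)\|_*\le Ck\,e^{-k/2}(\lambda\|\omega\|)^{-k}$.

Fix an admissible $\chi$ with $0\le\hat\chi\le1$ and $\hat\chi=1$ on $\{\|\omega\|\le1/\lambda\}$. Put $R_\xi=F_\xi-F_\xi*\chi$. By Fourier inversion and Minkowski's inequality,

$$\sup_z\|R_\xi(z)\|_*\le Ck\,e^{-k/2}\int_{\|\omega\|\ge1/\lambda}(\lambda\|\omega\|)^{-k}d\omega\le Ce^{-k/2}.$$

Let $r=e^{\epsilon L/(2D)}$. The probability density $F_\xi$ is supported in $\{\|z\|\le r/2\}$. So for every fixed $N$, we have $|R_\xi(z)|\le C_N\|z\|^{-N}$ when $\|z\|\ge r$.

The function $F_\xi*\chi$ is admissible and has integral one. By exactness and (6),

$$\Big\|\int F_\xi\,d\eta-1\Big\|_*=\Big\|\int R_\xi\,d\eta\Big\|_*\le Cr^De^{-k/2}+C_Nr^{D-N}.$$

Since $k\ge(1+2\epsilon)L$, a large fixed $N$ gives (11).

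**Step 4: the second moment.** Choose a stationary exact measure $\eta$ with $\iota(\eta)\le\lambda\gamma_D$, and take an independent copy $\eta_a$ for each interior piece. Replace $p_a\,dz$ by the discrete law $p_a\,d\eta_a/\int p_a\,d\eta_a$.

Put $e_\eta(\xi)=\int F_\xi\,d\eta-1$. Its mean over $\xi$ is $\bar e_\eta=\int p_a\,d\eta-1$, so $|\bar e_\eta|\le\zeta$ and the discrete law is well defined. The likelihood ratio of the new law of $\xi$ to the old one is $1+u_\eta$, where

$$u_\eta=\frac{e_\eta-\bar e_\eta}{1+\bar e_\eta}.$$

Since $\mathbb E\eta$ is Lebesgue measure, $\mathbb E_\eta e_\eta=0$. It follows that $\mathbb E_\eta u_\eta=-\mathbb E_\eta[\bar e_\eta u_\eta]$. Thus

$$\|u_\eta\|_*\le2\zeta,\qquad\|\mathbb E_\eta u_\eta\|_*\le2\zeta^2.$$

Condition on the pieces of all columns, and let $n_a$ be the number of columns in piece $a$. We allow each column $j$ to have its own channel satisfying (10), with corresponding function $u_{j,\eta}$. For independent copies $\eta,\tilde\eta$, let $\Theta=\sum_j\langle u_{j,\eta},u_{j,\tilde\eta}\rangle_*$, where the sum is over the columns in piece $a$. Then $|\Theta|\le4n_a\zeta^2$ and $\mathbb E\Theta\le4n_a\zeta^4$. By Hoeffding's lemma, the second moment of the likelihood ratio for this piece is

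$$\mathbb E\prod_j\big(1+\langle u_{j,\eta},u_{j,\tilde\eta}\rangle_*\big)\le\mathbb Ee^\Theta\le\exp(12n_a^2\zeta^4).$$

Different pieces are independent. So the conditional $\chi^2$ divergence is at most $\exp(12\zeta^4\sum_an_a^2)-1$. Each interior piece has mass at most $Ch^D$, and (4) gives

$$\zeta^4\,\mathbb E\sum_an_a^2\le\zeta^4(n_c+Cn_c^2h^D)\le Ce^{-2(1+\epsilon)L}L^{3D}e^{2L}\to0.$$

The conditional total variation distance therefore tends to zero in probability. Hence the unconditional distance tends to zero.

**Step 5: counting communities.** The support of $p_a$ lies in a parallelepiped whose inradius tends to infinity. It can be covered by $(1+o(1))h^D\det T_a$ unit cubes. Summing over $a$ gives at most $(1+o(1))\lambda^{4D}\mathcal V(dL)^{D/2}$ unit cubes.

The numbers of atoms in these cubes are identically distributed with mean $\iota(\eta)$. Counts from different pieces are independent, and each piece accounts for a fraction $O(h^D)$ of the cubes. Truncate the counts at a large constant, apply Chebyshev's inequality to the truncated counts, and apply Markov's inequality to the remainder. This shows that their average tends to $\iota(\eta)$ in probability. Including Step 2, the total number of atoms is at most $(\lambda^{4D+1}+2\epsilon)K^*$ with high probability.

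Let $y^{(1)},\dots,y^{(K_c)}$ be the occupied atoms. The new network follows an ONM with

$$P=\rho\tilde P\,[\pi(y^{(1)}),\dots,\pi(y^{(K_c)})].$$

By coupling through the pieces, the new positions lie within $O(h)$ of an independent sample from $\mu$. Hence $\operatorname{rank}(P)=K$ with high probability. Conditioning on this event and on the bound for the number of atoms changes the law by $o(1)$. This proves (a). ∎

For Remark 9, suppose that $d=n_c^{o(1)}$. Then $n_c\zeta^2\to0$. For every fixed realization of the $\eta_a$, the $\chi^2$ divergence in Step 4 is at most $(1+4\zeta^2)^{n_c}-1\to0$. So any one realization with few enough atoms will do. For an arbitrary $\mu$, applying Step 2 to the whole simplex uses at most $C(dL)^{D/2}\le CK^*$ atoms.

### B.3 Proof of Theorem 7(b)

The numbers of candidates and cubes are bounded, so we may treat them one at a time. We condition on the first half of the columns. For every kept candidate, $c_0I\preceq\hat{\mathcal I}_Q\preceq CI$ and $\|w_{Q,i}\|\le C$. Let $\Omega_j$ be column $j$ of $\Omega$, and let $\Omega_j^\circ$ be the same column with the entries in $R_0$ set to zero.

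**Step 1: screening.** Uniformly over $\Omega$, the following hold with high probability for all $j$ in the second half.

- If $\|\Omega_j\|_1>4d$, then $\|\tilde A_j\|_1>2d$.
- If $\|\Omega_j\|_1\le4d$, then for each of the maps $Y_Q$, $\Sigma_Q$ and $\|\cdot\|_1/d$, the values at $\tilde A_j$, $\Omega_j$ and $\Omega_j^\circ$ differ by at most $C\sqrt\alpha=o(1)$.

To see this, note that for each $j$ the variables $\alpha\tilde A_j(i)$ are independent Bernoulli variables with means $\alpha\Omega(i,j)$. Also $\alpha d=(\log n_c)/\alpha$. The first statement follows from Chernoff's bound and a union bound. For the second, each coordinate evaluated at $\tilde A_j$ is a sum whose terms and total variance are $O(1/(\alpha d))$, so Bernstein's inequality applies. The same inequality gives $\sum_{i\in R_0}\Omega(i,j)\le8\alpha d$, which handles $\Omega_j^\circ$.

On this event, the vectors in line 4 of CCA satisfy $\|t_i\|\le C\sqrt{L/d}\le1$. For $j\in J_Q$,

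$$S_j=d^{-1}H_Q\Sigma_Q(\Omega_j^\circ)H_Q\preceq(1-2\epsilon)(1+\epsilon+o(1))L\,I\preceq(1-\epsilon)L\,I.$$

Condition also on $R_0$ and on the entries of $A$ in these rows. This fixes $J_Q$ and the $t_i$, and leaves the entries used in (3) independent. So Lemma 6 applies. If $|J_Q|\ge n_c/L$, then $|J_Q|^2/V_Q\ge ce^{2L}L^{-2-D/2}$ by (4). Writing $\nu_Q$ for the measure (2), we obtain

$$\hat{\mathcal E}=(1+o_P(1))\,\mathcal E(\nu_Q)+o_P(|J_Q|^2/V_Q),\tag{12}$$

uniformly over $\Omega\in[0,\bar\rho]^{n_r\times n_c}$.

**Step 2: proof of (5).** We have

$$z_j=H_Q\big(Y_Q(\Omega_j^\circ)-Y_Q(0)\big).\tag{13}$$

By Step 1, the points $z_j$ with $j\in J_Q$ lie in a parallelepiped whose inradius tends to infinity and whose volume is between $V_Q$ and $(1+o(1))V_Q$.

Suppose that $J_Q$ contains at most $(1-\epsilon)\gamma_DV_Q$ distinct columns of $\Omega$. Then Lemma 4 gives $\mathcal E(\nu_Q)\ge(1+\delta-o(1))|J_Q|^2/V_Q$. By (12), the cube is accepted with probability $o(1)$.

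Next, fix any $\tilde Q\in\mathcal Q$. If $j\in J_Q$, then $Y_{\tilde Q}(\Omega_j)$ is within $o(1)$ of $Q$. The cubes are a positive distance apart, so equal columns of $\Omega$ cannot belong to two different sets $J_Q$. Summing over the accepted cubes proves (5).

**Step 3: a good candidate.** From now on we work under $\mathbb P_*$. Let $A_1$ and $\Omega_1=\rho X\Pi_1'$ be the first halves of $A$ and $\Omega$, where $\Pi_1$ has rows $\pi(y_j)'$. By the law of large numbers, $\sigma_K(\Pi_1)\ge c\sqrt{n_c}$ with high probability. By the matrix Bernstein inequality and (A3),

$$\|A_1-\Omega_1\|=O_P\Big(\sqrt{\rho\max(n_r,n_c)\log(n_r+n_c)}\Big)=o_P(\rho\sqrt{n_rn_c}).$$

Moreover,

$$\|(I-\hat U\hat U')\Omega_1\|\le\sigma_{K+1}(A_1)+\|A_1-\Omega_1\|\le2\|A_1-\Omega_1\|.$$

Therefore $\|(I-\hat U\hat U')X\|_F=o_P(\sqrt{n_r})$. Take a point of the net within $\beta$ of $\hat U'X/\sqrt{n_r}$. Clipping cannot increase the error, so with high probability this candidate satisfies $\|\hat X-X\|_F\le2\beta\sqrt{n_r}$.

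For this candidate, $\hat{\mathcal I}=\mathcal I+O(\beta)$, so it is kept when $\beta$ is small. The definitions give $Y_Q(\rho\hat q(y))=y$ and $\Sigma_Q(\rho\hat q(c_Q))=\hat{\mathcal I}_Q^{-1}$, where $\hat q=(\hat q_i)_i$. Hence

$$Y_Q(\Omega_j)=y_j+O(\beta),\qquad\Sigma_Q(\Omega_j)=\hat{\mathcal I}_Q^{-1}+O(\beta+\|y_j-c_Q\|).\tag{14}$$

The first error is an affine function of $y_j$ with coefficients $O(\beta)$. None of the implied constants depends on $\mathcal Q$.

**Step 4: every cube is accepted.** Choose $\mathcal Q$ so that

$$\sum_{Q\in\mathcal Q}|Q|\sqrt{\det\mathcal I(c_Q)}\ge(1-\epsilon)\mathcal V.$$

Take the cubes small enough for two further properties. First, for small $\beta$, (14) and Step 1 imply the condition on $\Sigma_Q$ in line 3 whenever $y_j\in Q$. Second, on a neighborhood of each cube, the supremum $g_+$ and infimum $g_-$ of $g$ satisfy $(g_+/g_-)^2\le1+\delta/4$. We choose $\beta$ last.

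Let $Q^-\subset Q\subset Q^+$ be concentric cubes whose sides differ from that of $Q$ by $C\beta$. By Step 1 and (14), with high probability $J_Q$ contains every second-half column with $y_j\in Q^-$, and only columns with $y_j\in Q^+$. With $N=\lceil n_c/2\rceil$, this gives

$$|J_Q|\ge(1-o_P(1))\,Ng_-|Q^-|.\tag{15}$$

In particular, $|J_Q|\ge n_c/L$ with high probability.

Now condition only on the first half and on $R_0$. With high probability, $\nu_Q$ equals

$$\tilde\nu=\sum_j\mathbf 1\{j\in J_Q,\ y_j\in Q^+\}\,\delta_{z_j},$$

which is a sum of $N$ independent, identically distributed terms. Since $|R_0|=o_P(n_r)$, equations (13) and (14) show that $z_j$ is an affine function of $y_j$ with Jacobian $(1+O(\beta))\det H_Q$. Thus $\mathbb E\tilde\nu$ has a density that is at most $(1+O(\beta))Ng_+/\det H_Q$. This density is supported on a set of volume $(1+O(\beta))|Q^+|\det H_Q$. Since $|\hat\psi|\le1$,

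$$\|\psi*\mathbb E\tilde\nu\|_2^2\le(1+O(\beta))\frac{N^2g_+^2|Q^+|}{\det H_Q}.$$

By independence and the last part of (A3),

$$\mathbb E\|\psi*(\tilde\nu-\mathbb E\tilde\nu)\|_2^2\le N\|\psi\|_2^2=o(N^2/\det H_Q).$$

Combining these bounds with (15), we find

$$\frac{\mathcal E(\nu_Q)\,V_Q}{|J_Q|^2}\le(1+O(\beta)+o_P(1))\Big(1+\frac\delta4\Big)\frac{|Q^+|\,|Q|}{|Q^-|^2}.$$

For small $\beta$, the right side is less than $1+\delta/3$ with high probability. By (12), every cube is then accepted with high probability. Therefore

$$\hat K\ge(1-\epsilon)\gamma_D\sum_{Q\in\mathcal Q}V_Q\ge(1-O(\epsilon))K^*.$$

Only the continuity and positivity of $g$ were used. ∎

## Appendix C. Proofs under SBM and ScBM

### C.1 Proof of Theorem 10

**The test.** Use $\lfloor\epsilon n\rfloor$ nodes as columns and the others as rows. Under an SBM with $m$ communities, the population matrix of this block belongs to $\mathcal N(m)$. Under MMSB, given the row positions, the block follows Definition 1. By the law of large numbers, (A1) holds with high probability and $\mathcal I$ converges uniformly to its expectation. The threshold of the block is therefore $((1-\epsilon)^{D/2}+o_P(1))K^*$. Now apply Theorem 7(b) with $\epsilon$ small.

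**The imitation.** Use the pieces and discrete laws of B.2, with the expected information matrix in $T_a$. The result is a mixture of SBMs, and Step 5 of B.2 bounds the number of communities. Given all other positions, the edges at one node form a channel with $\mathcal J\preceq CdI$. So Step 2 of B.2 replaces the boundary laws, one node at a time, at total cost $O(1/n)$.

Step 4 of B.2 does not apply directly, because an edge may depend on two positions that are both being replaced. Fix a large integer $M$, and divide the interior pieces into at most $M$ groups, each of mass at most $2/M$. We replace the laws one group at a time. It suffices to show that each replacement costs $o(1)$.

Call a node *active* if its piece belongs to the current group. Generate the edges between active nodes as follows. Mark each pair independently with probability $\rho$. For a marked pair $\{i,j\}$, let the two nodes draw independent labels $l_i\sim\pi(y_i)$ and $l_j\sim\pi(y_j)$, afresh for each pair. Then join them with probability $\tilde P(l_i,l_j)$. This is the representation of Airoldi et al. (2008), and it gives the correct law of the edges.

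Condition on the pieces of all nodes, the positions of the inactive nodes, and the marks. These have the same law before and after the replacement, and they are independent of the measures $\eta_a$ of the current group. For an active node $j$, let $\xi_j$ consist of its edges to inactive nodes and the labels it draws. Given the active positions, the $\xi_j$ are independent channels. The graph is obtained from them by a random map that does not involve the active positions.

It remains to check (10). All positions lie within $O(h)$ of an independent sample from $\mu$. So with high probability, the edges to inactive nodes contribute at most $(1+o(1))d\,\mathcal I(c_a)$ to the Fisher information on $\operatorname{supp}\phi_a$, uniformly in $a$. Since $d\gg\log n$, with high probability every active node belongs to at most $4d/M$ marked pairs. Each label contributes at most $(C/\tau)I$ on $\mathcal S_{\tau/2}$. Hence (10) holds for all active nodes once $M$ is large in terms of $\epsilon$ and $\tau$.

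Steps 3 and 4 of B.2 now show that the replacement changes the joint law of the $\xi_j$ by $o(1)$ in total variation. The same is then true of the graph. Summing over the groups completes the proof. ∎

### C.2 Proof of Corollary 11

For the test, apply Theorem 7(b) to $A$ or to $A'$, conditionally on the positions on the other side.

For the imitation, carry out B.2 for the columns, with the expected information matrix in $T_a$. The new law of the column positions then does not depend on the rows, and (10) holds with high probability over the rows. Next, condition on the new column positions. The row positions are still independent draws from their original law. Since the new column positions lie within $o(1)$ of an independent sample from $\mu$, the rows of $A$ satisfy the transposed form of (10) with high probability. Applying B.2 to $A'$ gives a mixture of ScBMs with the required numbers of communities, at total variation distance $o(1)$ from DiMMSB. ∎

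## References

E. M. Airoldi, D. M. Blei, S. E. Fienberg and E. P. Xing. Mixed membership stochastic blockmodels. *Journal of Machine Learning Research*, 9, 2008.

C. Butucea. Goodness-of-fit testing and quadratic functional estimation from indirect observations. *Annals of Statistics*, 35, 2007.

A. Cohen, H. Cohn and M. Viazovska. The stealthiest particle configurations in 8 and 24 dimensions. arXiv:2609.03121, 2026.

H. Cohn and N. Elkies. New upper bounds on sphere packings I. *Annals of Mathematics*, 157, 2003.

H. Cohn, A. Kumar, S. D. Miller, D. Radchenko and M. Viazovska. The sphere packing problem in dimension 24. *Annals of Mathematics*, 185, 2017.

D. L. Donoho. One-sided inference about functionals of a density. *Annals of Statistics*, 16, 1988.

C. Gao, Y. Lu and H. H. Zhou. Rate-optimal graphon estimation. *Annals of Statistics*, 43, 2015.

S. Ghosh and J. L. Lebowitz. Generalized stealthy hyperuniform processes: maximal rigidity and the bounded holes conjecture. *Communications in Mathematical Physics*, 363, 2018.

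P. W. Holland, K. B. Laskey and S. Leinhardt. Stochastic blockmodels: first steps. *Social Networks*, 5, 1983.

Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

J. Jin, Z. T. Ke, J. Tang and J. Wang. Network goodness-of-fit for the block-model family. arXiv:2502.08609, 2025.

J. Lei. A goodness-of-fit test for stochastic block models. *Annals of Statistics*, 44, 2016.

Y. Ma, Y. Wu and P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.

OpenAI. A sharp Fourier certificate for planar circle packing. Preprint, github.com/openai/math, 2026.

T. P. Peixoto. Model selection and hypothesis testing for large-scale network models with overlapping groups. *Physical Review X*, 5, 2015.

H. Qing. Overlapping and nonoverlapping models. arXiv:2111.01392, 2021.

H. Qing and J. Wang. Directed mixed membership stochastic blockmodel. arXiv:2101.02307, 2021.

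K. Rohe, T. Qin and B. Yu. Co-clustering directed graphs to discover asymmetries and directional communities. *Proceedings of the National Academy of Sciences*, 113, 2016.

M. Viazovska. The sphere packing problem in dimension 8. *Annals of Mathematics*, 185, 2017.

Y. Wu, X. Ding, J. Zhang, W. Lan and C.-L. Tsai. A spectral inference method for determining the number of communities in networks. arXiv:2603.04315, 2026.

B. Yang, Y. Chen and Y. Yang. Cross-validation in bipartite networks. arXiv:2603.11719, 2026.

V. A. Yudin. Lower bounds for spherical designs. *Izvestiya: Mathematics*, 61, 1997.

C.-H. Zhang. Generalized maximum likelihood estimation of normal mixture densities. *Statistica Sinica*, 19, 2009.
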